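# Crank–Nicolson and Gauss methods on arbitrary time grids for generalised Newtonian fluids with $p>2d/(d+2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unsteady flow of an incompressible fluid with a continuous, monotone, $p$-coercive stress of growth $p-1$ is discretised in time. The method is the $\vartheta$-scheme with $\vartheta\ge1/2$ or, more generally, an algebraically stable Runge–Kutta method with positive weights that satisfies the usual coercivity condition. All Gauss methods are included. For every $p>2d/(d+2)$, discrete solutions obeying a stagewise energy inequality are shown to exist and to converge, along a subsequence, to a weak solution. The domain is any bounded open set, the equation is not regularised, and the only condition on the grids is that the largest step tends to zero. The stage values converge strongly in $L^2$, and the values at the grid points converge weakly. In the periodic case, the result extends to the Fourier–Galerkin method with no coupling between the discretisation parameters.

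The proof replaces Lipschitz truncation by a linear estimate. For operators with a bounded $H^\infty$-calculus of angle less than $\pi/2$ on $L^r$, $1<r<\infty$, these methods have maximal $L^2(0,T;L^r)$-regularity uniformly over all grids. For the Crank–Nicolson scheme, no other finite time exponent has this property.

**Keywords:** generalised Newtonian fluid, monotone operator, Crank–Nicolson scheme, Runge–Kutta method, non-uniform grid, discrete maximal regularity.

*Mathematics Subject Classification:* 65M12, 76A05, 35K55, 47H05, 47A60.

## 1. Introduction

Weak solutions of the equations for power-law fluids exist for a much wider range of exponents than the one in which time discretisations of order greater than one are known to converge. The aim of this paper is to close this gap.

We consider, in a bounded open set $\Omega\subset\mathbb R^d$, the problem
$$
u'-\operatorname{div}S(Du)+\operatorname{div}(u\otimes u)+\nabla\pi=f,\qquad \operatorname{div}u=0,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0. \tag{1.1}
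$$
Here $Du$ is the symmetric gradient and $S$ is monotone, the model being $S(\eta)=|\eta|^{p-2}\eta$. The time grid
$$
\mathbb I:\ 0=t_0<t_1<\dots<t_N=T,\qquad \tau_n:=t_n-t_{n-1},\qquad \tau_{\max}:=\max_n\tau_n, \tag{1.2}
$$
is arbitrary. The simplest method we study is the $\vartheta$-scheme
$$
\frac{u^n-u^{n-1}}{\tau_n}-\operatorname{div}S(DU^n)+\operatorname{div}(U^n\otimes U^n)+\nabla\pi^n=f^n,\qquad U^n:=\vartheta u^n+(1-\vartheta)u^{n-1}. \tag{1.3}
$$
Our main interest is in the Crank–Nicolson case $\vartheta=1/2$ and in its higher-order relatives, the Gauss methods.

Our starting point is the work of Emmrich [8]. He proved that the $\vartheta$-scheme with $\vartheta\ge1/2$ converges on variable grids for evolution equations governed by a monotone operator, without assuming regularity of the solution. A non-monotone perturbation is admitted there only if it takes values in the dual of the energy space, if $\vartheta>1/2$, and if the ratios of adjacent steps stay below $(\vartheta/(1-\vartheta))^p$. Problem (1.1) is named in [8] as a subject for further work.

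For $p\ge(3d+2)/(d+2)$, a solution of (1.1) is an admissible test function, and existence follows from monotonicity and compactness [18]. Wolf [21] reached $p>2(d+1)/(d+2)$. Diening, Růžička and Wolf [6] reached $p>2d/(d+2)$, which is the range in which the energy space embeds compactly into $L^2$. Their proof uses the parabolic Lipschitz truncation of Kinnunen and Lewis [13]. A solenoidal version was constructed in [3], and a version for elliptic regularisations in [17].

Convergence to weak solutions of (1.1) was shown in [7] for the two-step backward differentiation formula with $p\ge(3d+2)/(d+2)$. For Euler time stepping, the range $p>2(d+1)/(d+2)$ is treated in [4]. Süli and Tscherpel [20] cover all $p>2d/(d+2)$, with finite elements and implicit constitutive laws. They apply the backward Euler method to a regularised equation and remove the regularisation after the discretisation parameters have gone to zero. Runge–Kutta methods without regularity assumptions are studied in [9] for monotone problems and stiffly accurate methods, and in [19] for linear problems and diagonally implicit methods. For the Crank–Nicolson scheme and a Newtonian fluid, where the stress is linear, see [2].

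We prove that the $\vartheta$-scheme with $\vartheta\ge1/2$, and every Runge–Kutta method satisfying Assumption R below, converges along subsequences for all $p>2d/(d+2)$ and all grids with $\tau_{\max}\to0$ (Theorem 6.2). The discrete solutions are required to satisfy a stagewise energy inequality. This is automatic for $p\ge3d/(d+2)$, and such solutions always exist (Theorem 6.1). To our knowledge, no method of order greater than one was known to converge in this whole range, even on equidistant grids.

The difficulty with the Crank–Nicolson scheme is that it does not smooth. Since $u^n=2U^n-u^{n-1}$, the roughness of $u^0$ is inherited by every $u^n$. The equation controls the time differences of $u^n$, whereas the energy controls the gradient of $U^n$. Parabolic Lipschitz truncation needs both pieces of information for one and the same function.

We therefore cut off the gradient and the flux pointwise, and then restore the discrete equation by solving a linear Stokes problem with the same method. This requires discrete maximal regularity. On equidistant grids that property is known for the Crank–Nicolson and Gauss methods [1, 14]. For discontinuous Galerkin methods with variable steps, see [16]. We prove it on all grids in $L^2(0,T;L^r)$, $1<r<\infty$, for operators with a bounded $H^\infty$-calculus of angle less than $\pi/2$ (Theorem 4.1). The time exponent $2$ cannot be changed (Proposition 4.5). It suffices for every $p$ because we let the cut-off level and the auxiliary viscosity depend on time.

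Three ingredients have known precursors. Cutting off and then projecting by a singular integral is the device behind the decomposition lemma of [10]. Selecting a good level among many dyadic ones is standard in Lipschitz truncation [5, 6]. Localising solenoidal fields through a potential is used in [3].

Section 2 fixes the analytical setting. Section 3 introduces the scheme and its a priori bounds. Section 4 contains the linear theory, and Section 5 the compactness argument that identifies the stress. Existence and convergence are proved in Section 6, and the Fourier–Galerkin method is treated in Section 7.

## 2. Notation and time continuous problem

Throughout, $d\ge2$, $2d/(d+2)<p<\infty$ and $Q:=(0,T)\times\Omega$. We write $r'$ for the exponent conjugate to $r$, $\|\cdot\|_r$ for the spatial $L^r$-norm, and $(\cdot,\cdot)$ for the spatial integral of a scalar product. Our conventions are $(\nabla v)_{ij}=\partial_jv_i$ and $(\operatorname{div}G)_i=\sum_j\partial_jG_{ij}$. Constants $c,C>0$ never depend on the grid.

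Let $\mathcal V$ be the space of solenoidal fields in $C_c^\infty(\Omega)^d$. Let $H$ and $V$ be its closures in $L^2$ and $W_0^{1,p}$, respectively. Korn's inequality $\|\nabla v\|_p\le C\|Dv\|_p$ holds on $V$.

**Assumption S.** *The map $S:\mathbb R^{d\times d}_{\rm sym}\to\mathbb R^{d\times d}_{\rm sym}$ is continuous, and for all $\eta,\zeta$*
$$
(S(\eta)-S(\zeta)):(\eta-\zeta)\ge0,\qquad S(\eta):\eta\ge c|\eta|^p-C,\qquad |S(\eta)|\le C(1+|\eta|^{p-1}).
$$

The data are $u_0\in H$ and $f=-\operatorname{div}F$ with $F\in L^{p'}(Q)^{d\times d}$. Every element of $L^{p'}(0,T;V^*)$ has this form.

A *weak solution* of (1.1) is a weakly continuous function $u:[0,T]\to H$ that belongs to $L^p(0,T;V)$ and satisfies, for all $t\in[0,T]$ and $\varphi\in\mathcal V$,
$$
(u(t),\varphi)+\int_0^t\big(S(Du)-u\otimes u-F,\nabla\varphi\big)=(u_0,\varphi), \tag{2.1}
$$
$$
\tfrac12\|u(t)\|_2^2+\int_0^t\big(S(Du)-F,\nabla u\big)\le\tfrac12\|u_0\|_2^2. \tag{2.2}
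$$

Since $p>2d/(d+2)$, the space $V$ embeds compactly into $L^{r_0}$ for some $r_0>2$. For $1<q<r_0/2$ we have $\|v\|_{2q}\le\|v\|_2^{1-\alpha}\|v\|_{r_0}^\alpha$, where $\alpha\to0$ as $q\to1$. We fix $q$ such that
$$
1<q<\min(p,p',r_0/2),\qquad 4p'\alpha\le p. \tag{2.3}
$$
Let $V_1$ be the closure of $\mathcal V$ in $W_0^{1,q'}$. As $q'>\max(p,p')\ge2$, the embedding $H\subset V_1^*$ is compact.

**Lemma 2.1.** *Let $\{v_k\}$ be bounded in $L^\infty(0,T;H)\cap L^p(0,T;V)$. Then $\{v_k\otimes v_k\}$ is bounded in $L^{p'}(0,T;L^q)$. If also $v_k\to v$ in $L^1(0,T;H)$, then $v_k\to v$ in $L^p(Q)$ and in $L^r(0,T;H)$ for all $r<\infty$, and $v_k\otimes v_k\to v\otimes v$ in $L^{p'}(0,T;L^q)$.*

*Proof.* Convergence in $L^r(0,T;H)$ follows from the bound in $L^\infty(0,T;H)$. Convergence in $L^p(Q)$ then follows from Ehrling's inequality $\|w\|_p\le\varepsilon\|\nabla w\|_p+C_\varepsilon\|w\|_2$. For the products, apply
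$$
\int_0^T\|w\|_{2q}^{2p'}\le\Big(\int_0^T\|w\|_2^{4p'(1-\alpha)}\Big)^{1/2}\Big(\int_0^T\|w\|_{r_0}^{4p'\alpha}\Big)^{1/2}
$$
to $w=v_k$ and $w=v_k-v$. $\square$

## 3. Time discrete problem and a priori estimates

We consider an $s$-stage Runge–Kutta method with matrix $\mathsf A=(a_{ij})$ and weights $b=(b_i)$. Put $\mathsf B:=\operatorname{diag}(b_i)$ and $\mathbf 1:=(1,\dots,1)^{\mathsf T}$.

**Assumption R.** *The weights are positive with sum one, and $\mathsf M:=\mathsf B\mathsf A+\mathsf A^{\mathsf T}\mathsf B-bb^{\mathsf T}$ is positive semidefinite. The matrix $\mathsf A$ is invertible, and there are $\beta_1,\dots,\beta_s>0$ such that $\sum_i\beta_i(\mathsf A^{-1}x)_ix_i>0$ for all $x\in\mathbb R^s\setminus\{0\}$.*

These are algebraic stability and the standard coercivity condition. They hold for the Gauss, Radau IA and Radau IIA methods with any number of stages [11, Sections IV.12 and IV.14]. The $\vartheta$-scheme is the case $s=1$, $\mathsf A=\vartheta$, $\mathsf M=2\vartheta-1$. Assumptions S and R are in force from now on.

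Divide $I_n:=(t_{n-1},t_n]$ into consecutive intervals $I_{n,i}$ of lengths $b_i\tau_n$. A *step function* is a function $Z$ with a constant value $Z^{n,i}$ on each $I_{n,i}$. Given $Z$ and a *starting value* $z^0$, the relations
$$
Z^{n,i}=z^{n-1}+\tau_n\sum_ja_{ij}\dot Z^{n,j},\qquad z^n=z^{n-1}+\tau_n\sum_jb_j\dot Z^{n,j} \tag{3.1}
$$
determine the *nodal values* $z^n$ and a step function $\partial_{\mathbb I}Z:=\dot Z$. Both depend linearly on $(z^0,Z)$. In a Hilbert space,
$$
\|z^n\|^2-\|z^{n-1}\|^2=2\tau_n\sum_ib_i(\dot Z^{n,i},Z^{n,i})-\tau_n^2\sum_{i,j}\mathsf M_{ij}(\dot Z^{n,i},\dot Z^{n,j}),
$$
and therefore
$$
\tfrac12\|z^n\|^2-\tfrac12\|z^0\|^2\le\int_0^{t_n}(\partial_{\mathbb I}Z,Z). \tag{3.2}
$$

Let $u^0\in H$, and let $F_{\mathbb I}$ be a step function with values in $L^{p'}(\Omega)^{d\times d}$, for instance the piecewise mean of $F$. A *discrete solution* is a $V$-valued step function $U$ with starting value $u^0$ such that, on every $I_{n,i}$,
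$$
(\partial_{\mathbb I}U,\varphi)+\big(S(DU)-U\otimes U-F_{\mathbb I},\nabla\varphi\big)=0\qquad(\varphi\in\mathcal V), \tag{3.3}
$$
$$
(\partial_{\mathbb I}U,U)+\big(S(DU)-F_{\mathbb I},\nabla U\big)\le0. \tag{3.4}
$$
For $s=1$, equation (3.3) is the weak form of (1.3).

If $p\ge3d/(d+2)$, then $V\subset L^{2p'}$. In that case one may take $\varphi=U$ in (3.3), so (3.4) holds automatically, with equality. For smaller $p$ this test is not justified, which is why (3.4) is part of the definition.

**Lemma 3.1.** *Every discrete solution satisfies*
$$
\tfrac12\|u^n\|_2^2+\int_0^{t_n}\big(S(DU)-F_{\mathbb I},\nabla U\big)\le\tfrac12\|u^0\|_2^2,\qquad n=0,\dots,N. \tag{3.5}
$$
*With $M:=\|u^0\|_2^2+\int_0^T(1+\|F_{\mathbb I}\|_{p'}^{p'})$, we have*
$$
\max_n\|u^n\|_2^2+\max_{n,i}\|U^{n,i}\|_2^2+\int_0^T\|\nabla U\|_p^p\le CM.
$$
*Moreover, $\partial_{\mathbb I}U$ is bounded in $L^{p'}(0,T;V_1^*)$ in terms of $M$.*

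*Proof.* Inequality (3.5) follows from (3.2) and (3.4). Coercivity, Korn's inequality and Young's inequality then bound the first and third terms of the asserted estimate.

The same inequalities and (3.4) give $(\dot U^{n,i},U^{n,i})\le C(1+\|F_{\mathbb I}^{n,i}\|_{p'}^{p'})$. Multiply by $\tau_n\beta_i$ and sum over $i$. Since $\tau_n\dot U^{n,\cdot}=\mathsf A^{-1}(U^{n,\cdot}-\mathbf 1u^{n-1})$, Assumption R yields
$$
c\sum_i\|U^{n,i}\|_2^2\le C\|u^{n-1}\|_2\sum_i\|U^{n,i}\|_2+CM.
$$
This bounds the stage values. The last assertion follows from (3.3) and Lemma 2.1. $\square$

## 4. Discrete maximal regularity on arbitrary grids

For sectorial operators, the $H^\infty$-calculus and $R$-boundedness we refer to [15]. Sectorial operators are understood to be injective, with dense domain and range.

**Theorem 4.1.** *Let $1<r<\infty$, and let $X$ be a closed subspace of $L^r$ over a $\sigma$-finite measure space. Let $A$ be a sectorial operator on $X$ with a bounded $H^\infty$-calculus of angle less than $\pi/2$. Under Assumption R, for every grid and every $X$-valued step function $g$, the solution of*
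$$
\partial_{\mathbb I}Z+AZ=g,\qquad z^0=0,
$$
*satisfies*
$$
\|AZ\|_{L^2(0,T;X)}\le C\|g\|_{L^2(0,T;X)}.
$$
*The constant depends neither on the grid nor on $T$.*

The proof rests on a maximal inequality. For $\lambda>0$ put
$$
\rho_n(\lambda):=\frac{\lambda\tau_n}{(1+\lambda\tau_n)^2}.
$$
Up to a constant, this is the damping that step $n$ is guaranteed to apply to a mode with eigenvalue $\lambda$. It is small for very short steps and also for very long ones.

Let $\rho_{[m,n]}(\lambda)$ be the sum of $\rho_l(\lambda)$ over all $l$ between $m$ and $n$, endpoints included, in whichever order $m$ and $n$ occur. For fixed $\gamma>0$ define
$$
(\mathcal T^r_\lambda g)_n:=\sum_{m=1}^N\rho_n(\lambda)^{1/r}\rho_m(\lambda)^{1/r'}e^{-\gamma\rho_{[m,n]}(\lambda)}g_m .
$$

**Lemma 4.2.** *For $1<r<\infty$, arbitrary $\tau_1,\dots,\tau_N>0$ and $g\ge0$,*
$$
\sum_n\sup_{\lambda\in2^{\mathbb Z}}(\mathcal T^r_\lambda g)_n^r\le C(r,\gamma)\sum_mg_m^r .
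$$

*Proof.* Split the sum defining $\mathcal T^r_\lambda$ according to whether $m\le n$ or $m\ge n$, and whether $\lambda\tau_m\le1$ or $\lambda\tau_m\ge1$. We may reverse the order of the steps. We may also replace $(\tau_n,\lambda)$ by $(1/\tau_n,1/\lambda)$, which leaves $\rho_n$ unchanged. Hence it suffices to treat the part with $m\le n$ and $\lambda\tau_m\le1$.

Choose an arbitrary $\lambda_n\in2^{\mathbb Z}$ for each $n$, and set
$$
h_m:=\tau_m^{-1/r}g_m,\qquad \sigma_n:=\frac{\rho_n(\lambda_n)}{\lambda_n},\qquad (\mathcal M_Lh)_n:=\sum_{\substack{m\le n\\ \rho_{[m,n]}(\lambda_n)\le L}}\rho_m(\lambda_n)h_m\quad(L>0).
$$
If $\lambda\tau_m\le1$, then $\rho_m(\lambda)\ge\lambda\tau_m/4$, and so $\rho_m(\lambda)^{1/r'}g_m\le(4/\lambda)^{1/r}\rho_m(\lambda)h_m$. The part of $(\mathcal T^r_{\lambda_n}g)_n$ under consideration is therefore at most
$$
(4\sigma_n)^{1/r}\int_0^\infty\gamma e^{-\gamma L}(\mathcal M_Lh)_n\,dL .
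$$
By Minkowski's inequality, it remains to show that $\mathcal M_L$ maps $\ell^r$ with weights $\tau_m$ to $\ell^r$ with weights $\sigma_n$, with norm at most $C(r)L$. Its norm on $\ell^\infty$ is at most $L$. By the Marcinkiewicz interpolation theorem, it is enough to prove, for $h\ge0$ and $\varepsilon>0$, that
$$
\sum_{n\in\mathcal N}\sigma_n\le\frac{3L}{\varepsilon}\sum_m\tau_mh_m,\qquad \mathcal N:=\{n:(\mathcal M_Lh)_n>\varepsilon\}. \tag{4.1}
$$

Put $y_n:=\sum_{m\le n}\tau_mh_m$ and $y_0:=0$. For $n\in\mathcal N$, let $m(n)$ be the least $m\le n$ with $\rho_{[m,n]}(\lambda_n)\le L$. Since $\rho_m(\lambda)\le\lambda\tau_m$, we have
$$
J_n:=(y_n-\varepsilon/\lambda_n,\,y_n]\subset(y_{m(n)-1},\,y_n].
$$
Let $\mathcal N_n:=\{l\in\mathcal N:\lambda_l\ge\lambda_n,\ J_l\cap J_n\ne\emptyset\}$. We claim that
$$
\sum_{l\in\mathcal N_n}\sigma_l\le\frac{3L}{\lambda_n}=\frac{3L}{\varepsilon}|J_n|. \tag{4.2}
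$$

If $l\in\mathcal N_n$ and $l\le n$, then $y_l>y_{m(n)-1}$, so $m(n)\le l\le n$. The function $\lambda\mapsto\rho_l(\lambda)/\lambda$ is decreasing, and hence $\sigma_l\le\rho_l(\lambda_n)/\lambda_n$. These indices contribute at most $L/\lambda_n$.

If $l\in\mathcal N_n$ and $l>n$, then $y_n>y_{m(l)-1}$, so $m(l)\le n$ and $\rho_{[n,l]}(\lambda_l)\le L$. Among these indices, consider those for which $\lambda_l$ has a given value $\lambda$. Applying the last inequality to the largest of them shows that they contribute at most $L/\lambda$. Summation over the dyadic $\lambda\ge\lambda_n$ gives $2L/\lambda_n$, and (4.2) follows.

Now select $n\in\mathcal N$ with the smallest $\lambda_n$, remove $\mathcal N_n$, and repeat with the remaining indices until none is left. The selected intervals $J_n$ are disjoint subsets of $(0,y_N]$. Summing (4.2) over them proves (4.1). $\square$

**Lemma 4.3.** *Let $1<r<\infty$, and let $\lambda_j\in2^{\mathbb Z}$ be a finite family, with repetitions allowed. Then the map*
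$$
\big(g_{n,j}(x)\big)\mapsto\big((\mathcal T^2_{\lambda_j}g_{\cdot,j}(x))_n\big)
$$
*is bounded on $\ell^2_n(L^r_x(\ell^2_j))$, with a norm bound depending only on $r$ and $\gamma$.*

*Proof.* Write $\mathbf T^a$ for the same map built from $\mathcal T^a_{\lambda_j}$, where $1<a<\infty$. In the next three sentences, the inner Lebesgue space may be taken over $j$ alone or over $(x,j)$. Lemma 4.2 shows that $\mathbf T^a$ is bounded on $\ell^a_n(L^\infty)$. The transpose of $\mathcal T^a_\lambda$ is $\mathcal T^{a'}_\lambda$, so by duality $\mathbf T^a$ is also bounded on $\ell^a_n(L^1)$. By interpolation it is bounded on $\ell^a_n(L^e)$ for every $e\in[1,\infty]$.

Using Fubini's theorem in the first case, we conclude that
$$
\mathbf T^r\text{ is bounded on }Y_1:=\ell^r_n(L^r_x(\ell^{r'}_j)),\qquad \mathbf T^{r'}\text{ is bounded on }Y_2:=\ell^{r'}_n(L^r_x(\ell^r_j)).
$$

Let $g\ge0$ have norm one in $\ell^2_n(L^r_x(\ell^2_j))$. Put $\xi_n(x):=\|g_{n,\cdot}(x)\|_{\ell^2}$ and $\zeta_n:=\|\xi_n\|_r$. With $0/0:=0$, define
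$$
g^{(1)}:=\Big(\frac g\xi\Big)^{2/r'}\frac\xi\zeta\,\zeta^{2/r},\qquad g^{(2)}:=\Big(\frac g\xi\Big)^{2/r}\frac\xi\zeta\,\zeta^{2/r'} .
$$
Then $g^2=g^{(1)}g^{(2)}$ and $\|g^{(1)}\|_{Y_1}=\|g^{(2)}\|_{Y_2}=1$.

The kernel of $\mathcal T^2_\lambda$ is the geometric mean of the kernels of $\mathcal T^r_\lambda$ and $\mathcal T^{r'}_\lambda$. The Cauchy–Schwarz inequality therefore gives, pointwise,
$$
\mathbf T^2g\le(\mathbf T^rg^{(1)})^{1/2}(\mathbf T^{r'}g^{(2)})^{1/2}.
$$
By Hölder's inequality in $j$, $x$ and $n$, the norm of the right-hand side is at most $\|\mathbf T^rg^{(1)}\|_{Y_1}^{1/2}\|\mathbf T^{r'}g^{(2)}\|_{Y_2}^{1/2}\le C$. $\square$

*Proof of Theorem 4.1.* Fix $\omega<\pi/2$ larger than the angle of the calculus. Since $\mathsf B\mathsf A+\mathsf A^{\mathsf T}\mathsf B$ is positive semidefinite, the eigenvalues of $\mathsf A$ have non-negative real part. None of them is zero. Hence $\mathsf J(\mu):=(I+\mu\mathsf A)^{-1}$ exists for $|\arg\mu|\le\omega$, and there
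$$
|\mathsf J(\mu)|\le\frac C{1+|\mu|},\qquad |\mathsf J(\mu)\mathbf 1|\ge\frac c{1+|\mu|}.
$$
Let $R(\mu):=1-\mu b^{\mathsf T}\mathsf J(\mu)\mathbf 1$ be the stability function. Inequality (3.2), applied to one step of length one for $z'+\mu z=0$, gives
$$
|R(\mu)|^2\le1-2\operatorname{Re}\mu\sum_ib_i|(\mathsf J(\mu)\mathbf 1)_i|^2\le\exp\Big(-\frac{c|\mu|}{(1+|\mu|)^2}\Big).
$$

First replace $A$ by a number $\lambda\ne0$ with $|\arg\lambda|<\omega$, and put $\mu_n:=\lambda\tau_n$. For the vectors $Z^n,g^n\in\mathbb C^s$ of stage values, (3.1) yields
$$
Z^n=\mathsf J(\mu_n)(\mathbf 1z^{n-1}+\tau_n\mathsf Ag^n),\qquad z^n=R(\mu_n)z^{n-1}+\tau_nb^{\mathsf T}\mathsf J(\mu_n)g^n .
$$
Let $\mathcal F(\lambda)$ be the map $(\sqrt{\tau_n}\,g^n)_n\mapsto(\sqrt{\tau_n}\,\lambda Z^n)_n$. It is block lower triangular. Its diagonal blocks $\mu_n\mathsf J(\mu_n)\mathsf A$ are uniformly bounded. For $m<n$, its $(n,m)$ block is
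$$
\lambda\sqrt{\tau_n\tau_m}\;\mathsf J(\mu_n)\mathbf 1\,b^{\mathsf T}\mathsf J(\mu_m)\prod_{m<l<n}R(\mu_l).
$$
Choose $\hat\lambda\in2^{\mathbb Z}$ with $\hat\lambda\le|\lambda|<2\hat\lambda$. The numbers $\rho_l(|\lambda|)$ and $\rho_l(\hat\lambda)$ differ by a factor of at most two, and both are at most $1/4$. So, for some $\gamma>0$ depending only on $\omega$ and the method, this block has norm at most
$$
C\rho_n(\hat\lambda)^{1/2}\rho_m(\hat\lambda)^{1/2}e^{-\gamma\rho_{[m,n]}(\hat\lambda)} .
$$

Extend $\mathcal F(\lambda)$ by zero and let it act on the fixed space $Y:=\ell^2(\mathbb N;X^s)$. By the Kahane–Khintchine inequalities, $R$-boundedness on $Y$ is equivalent to a square function estimate in $\ell^2_n(L^r_x(\ell^2_j))$. Lemma 4.3 thus shows that $\{\mathcal F(\lambda):|\arg\lambda|<\omega\}$ is $R$-bounded, with a bound independent of the grid.

We now use the theorem of Kalton and Weis [12, Theorem 4.4]; see also [15, Theorem 12.7]. Suppose that an operator $\mathbf A$ has a bounded $H^\infty$-calculus of angle less than $\omega$. Suppose that $\mathcal F$ is holomorphic on $|\arg\lambda|<\omega$, has $R$-bounded range, and commutes with the resolvents of $\mathbf A$. Then $\|\mathcal F(\mathbf A)\|$ is at most $C(\mathbf A,\omega)$ times the $R$-bound.

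We apply this with $\mathbf A$ equal to $A$ acting componentwise on $Y$. Our $\mathcal F$ is a finite matrix of rational functions that are bounded on the sector. Hence $\mathcal F(\mathbf A)$ is the map $(\sqrt{\tau_n}\,g^n)_n\mapsto(\sqrt{\tau_n}\,AZ^n)_n$, and the theorem follows. $\square$

Let $\mathbb T$ be a $d$-dimensional cubic torus, and let $P$ be the Leray projection onto mean-free solenoidal fields. Let $\Pi_K$ be $P$ followed by the Fourier partial sum over the indices in $[-K,K]^d$. In what follows, $\Pi$ stands for $P$ or any $\Pi_K$. These projections are uniformly bounded on $L^r(\mathbb T)^d$ for each $1<r<\infty$.

**Corollary 4.4.** *Let $1<r<\infty$. Let $\nu$ take a constant value $\nu_n>0$ on each $I_n$, and let $G$ be a step function with values in $L^r(\mathbb T)^{d\times d}$. Then the solution of*
$$
\partial_{\mathbb I}W-\nu\Delta W=\Pi\operatorname{div}G,\qquad w^0=0,
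$$
*satisfies $\Pi W=W$ and*
$$
\int_0^T\nu\|\nabla W\|_r^2\le C\int_0^T\nu^{-1}\|G\|_r^2,
$$
*with $C$ independent of $\nu$ and $\Pi$.*

*Proof.* The problem is uniquely solvable in distributions, Fourier mode by Fourier mode, and this shows $\Pi W=W$. After division by $\nu$, it becomes the problem with viscosity one and flux $G/\nu$ on the grid with steps $\nu_n\tau_n$.

By the periodic Mikhlin theorem, $A:=-\Delta$ has a bounded $H^\infty$-calculus of every positive angle on the mean-free functions in $L^r(\mathbb T)$. Moreover, $A^{-1}\nabla\Pi\operatorname{div}$ is bounded on $L^r$, uniformly in $\Pi$. Apply Theorem 4.1 to $Z=A^{-1}\nabla W$ on the new grid. $\square$

The next result is not needed later. It explains why Section 5 works with the time exponent $2$ whatever the value of $p$.

**Proposition 4.5.** *Consider the Crank–Nicolson scheme with $A=-\Delta$ on the mean-free functions in $L^r(\mathbb T)$. For $\sigma\in[1,\infty)\setminus\{2\}$, the estimate of Theorem 4.1 fails in $L^\sigma(0,T;X)$, even for fixed $T$ and $\tau_{\max}\to0$.*

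*Proof.* We work on an eigenfunction with a large eigenvalue $\lambda$. Let $L$ be the largest integer with $(2L^2+2)/\lambda\le T$. We use one short step of length $2/\lambda$ and $L$ long steps of length $2L/\lambda$. The rest of $[0,T]$ is filled with steps of length at most $2L/\lambda$, on which $g=0$.

On a long step,
$$
Z^n=\frac{z^{n-1}+Lg^n/\lambda}{L+1},\qquad z^n=-\frac{L-1}{L+1}z^{n-1}+\frac{2L}{L+1}\frac{g^n}{\lambda}.
$$
On the short step the same formulas hold with $1$ in place of $L$. Note that $\big(\frac{L-1}{L+1}\big)^{L-1}\ge e^{-2}$.

If $\sigma<2$, take the short step first with $g=1$, and put $g=0$ afterwards. Then $|\lambda Z|\ge c/L$ on all long steps, so $\int|\lambda Z|^\sigma\ge cL^{2-\sigma}\int|g|^\sigma$.

If $\sigma>2$, take the long steps first with $g^n=(-1)^n$, and put $g=0$ afterwards. Then $|\lambda Z|\ge cL$ on the short step, so $\int|\lambda Z|^\sigma\ge cL^{\sigma-2}\int|g|^\sigma$.

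In both cases let $\lambda\to\infty$. $\square$

## 5. Identification of the stress

If $\partial_{\mathbb I}Z=\Pi\operatorname{div}G$ with $z^0=0$, and if $Z$ is an admissible test function, then (3.2) gives $\iint G:\nabla Z\le0$. We show that this inequality survives approximately, outside a small set, under a perturbation of the flux that cannot be paired with $\nabla Z$.

**Theorem 5.1.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$, independent of the grid and of $\Pi$, with the following property. Let $Z=\Pi Z$, $G$ and $\Gamma$ be step functions with values in $W^{1,p}(\mathbb T)$, $L^{p'}(\mathbb T)$ and $L^q(\mathbb T)$, respectively. Let $z^0=\Pi z^0\in L^2(\mathbb T)$, and suppose that*
$$
\partial_{\mathbb I}Z=\Pi\operatorname{div}(G+\Gamma).
$$
*Then there is a measurable set $E\subset(0,T)\times\mathbb T$, all of whose time slices have measure at most $\delta$, such that*
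$$
\iint_{E^c}G:\nabla Z\le\delta\int_0^T\big(\|\nabla Z\|_p^p+\|G\|_{p'}^{p'}\big)+C_\delta\Big(\|z^0\|_2^2+\int_0^T\|\Gamma\|_q^{p'}\Big). \tag{5.1}
$$

*Proof.* Denote the last bracket in (5.1) by $\varrho$. Put
$$
e:=\|\nabla Z\|_p^p+\|G\|_{p'}^{p'}+\|\Gamma\|_q^{p'}.
$$
We may assume $\int_0^Te>0$.

*Step 1: normalisation.* Define $a>0$, constant on each $I_n$, by $a^p:=\max_{I_n}e+T^{-1}\int_0^Te$. Since the weights $b_i$ are positive,
$$
m:=\int_0^Ta^p\le C\int_0^Te .
$$
The function $w:=a^{-p}(|\nabla Z|^p+|G|^{p'})$ satisfies $\int_{\mathbb T}w(t,x)\,dx\le1$ for all $t$. For a level $\Lambda\ge1/\delta$ to be chosen in Step 4, let $E:=\{w>\Lambda\}$. The slices of $E$ have measure at most $\delta$.

Set
$$
\kappa:=\Lambda^{1/p}a,\qquad \nu:=\kappa^{p-2},\qquad X:=\frac{\nabla Z}\kappa,\qquad Y:=\frac G{\kappa^{p-1}},\qquad Y_0:=\frac\Gamma{\kappa^{p-1}} .
$$
Then $|X|^p+|Y|^{p'}=w/\Lambda$. We write $X_g,Y_g$ for the restrictions of $X,Y$ to $E^c$, and $X_b,Y_b$ for their restrictions to $E$, all extended by zero. These are again step functions.

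We use the norms
$$
[\Theta]_r^2:=\int_0^Ta^p\Big(\Lambda\int_{\mathbb T}|\Theta|^r\,dx\Big)^{2/r}dt .
$$
Since $\kappa^p=\Lambda a^p$, Hölder's inequality gives
$$
\iint\kappa^p|\Theta_1||\Theta_2|\le[\Theta_1]_p[\Theta_2]_{p'} . \tag{5.2}
$$
Both $p$ and $p'$ lie strictly between $q$ and $q'$. Interpolation in $x$ therefore gives, for every $\varepsilon>0$,
$$
[\Theta]_p+[\Theta]_{p'}\le\varepsilon[\Theta]_{q'}+C_\varepsilon[\Theta]_q, \tag{5.3}
$$
with $C_\varepsilon$ independent of $\Lambda$. On $E^c$ we have $|X|,|Y|\le1$. Hence
$$
[X_g]_p,\ [Y_g]_{p'},\ [X_g]_{q'},\ [Y_g]_{q'}\le m^{1/2}. \tag{5.4}
$$

*Step 2: the linear problem.* For a step function $\Theta$ define $\mathcal L\Theta:=\nabla W/\kappa$, where
$$
\partial_{\mathbb I}W-\nu\Delta W=\Pi\operatorname{div}(\kappa^{p-1}\Theta),\qquad w^0=0. \tag{5.5}
$$
Since $\nu\kappa^2=\nu^{-1}\kappa^{2p-2}=\Lambda a^p$, Corollary 4.4 says precisely that
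$$
[\mathcal L\Theta]_r\le C_r[\Theta]_r\qquad(1<r<\infty), \tag{5.6}
$$
with $C_r$ independent of $\Lambda$.

Let $W_0$ solve $\partial_{\mathbb I}W_0=\nu\Delta W_0$ with starting value $z^0$, and put $X_0:=\nabla W_0/\kappa$. By (3.2),
$$
[X_0]_2^2=\int_0^T\nu\|\nabla W_0\|_2^2\le\tfrac12\|z^0\|_2^2. \tag{5.7}
$$
The equation for $Z$ can be written as $\partial_{\mathbb I}Z-\nu\Delta Z=\Pi\operatorname{div}(G+\Gamma-\nu\nabla Z)$. By uniqueness, $X=\mathcal L(Y+Y_0-X)+X_0$. Consequently, the function $\Xi$ below has two representations:
$$
\Xi:=\mathcal L(Y_g-X_g)-X_g=X_b-\mathcal L(Y_b-X_b+Y_0)-X_0. \tag{5.8}
$$

*Step 3: testing.* Let $W$ solve (5.5) with the bounded function $\Theta=Y_g-X_g$. Then $W$ takes values in $W^{1,2}(\mathbb T)$, and
$$
\nabla W=\kappa(X_g+\Xi),\qquad \partial_{\mathbb I}W=\Pi\operatorname{div}\big(\kappa^{p-1}(Y_g+\Xi)\big).
$$
This equation may be tested with $W$, and (3.2) yields
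$$
\iint\kappa^p(Y_g+\Xi):(X_g+\Xi)\le0 .
$$
We expand, drop the non-negative term $\kappa^p|\Xi|^2$, and use (5.2) and (5.4):
$$
\iint_{E^c}G:\nabla Z=\iint\kappa^pY_g:X_g\le m^{1/2}\big([\Xi]_p+[\Xi]_{p'}\big).
$$
The first representation in (5.8), together with (5.4) and (5.6), gives $[\Xi]_{q'}\le Cm^{1/2}$. So (5.3) implies
$$
\iint_{E^c}G:\nabla Z\le C\varepsilon m+C_\varepsilon m^{1/2}[\Xi]_q . \tag{5.9}
$$

*Step 4: choice of the level.* Put $\sigma:=q/\min(p,p')<1$ and
$$
h_\Lambda(t):=\Lambda\int_{\{w(t,\cdot)>\Lambda\}}(w/\Lambda)^\sigma\,dx\le1 .
$$
On $E$ we have $|X|^q,|Y|^q\le(w/\Lambda)^\sigma$. Since $2/q>1$, it follows that
$$
[X_b]_q^2+[Y_b]_q^2\le2\int_0^Ta^ph_\Lambda .
$$
On the other hand,
$$
\sum_{\Lambda\in2^{\mathbb Z}}h_\Lambda(t)=\int_{\mathbb T}w^\sigma\sum_{\Lambda\in2^{\mathbb Z},\ \Lambda<w}\Lambda^{1-\sigma}\,dx\le C\int_{\mathbb T}w\,dx\le C .
$$
Let $L\in\mathbb N$. Among the first $L$ powers of two that are at least $1/\delta$, we can therefore choose $\Lambda$ such that
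$$
[X_b]_q^2+[Y_b]_q^2\le Cm/L .
$$
This level satisfies $\Lambda\le2^L/\delta$.

It remains to estimate $X_0$ and $Y_0$. As $q<2$, (5.7) gives $[X_0]_q^2\le C_{L,\delta}\|z^0\|_2^2$. Put $y:=\|\Gamma\|_q/a^{p-1}$, so that $0\le y\le1$ and $a^py^{p'}=\|\Gamma\|_q^{p'}$. For every $\eta>0$ we have $y^2\le\eta+C_\eta y^{p'}$ on $[0,1]$. Taking $\eta$ small in terms of $L$ and $\delta$, we obtain
$$
[Y_0]_q^2=\Lambda^{2/q-2/p'}\int_0^Ta^py^2\le\frac mL+C_{L,\delta}\int_0^T\|\Gamma\|_q^{p'} .
$$
The second representation in (5.8) and (5.6) now give
$$
[\Xi]_q^2\le Cm/L+C_{L,\delta}\,\varrho .
$$
Insert this into (5.9) and apply Young's inequality:
$$
\iint_{E^c}G:\nabla Z\le\big(C\varepsilon+C_\varepsilon L^{-1/2}\big)m+C_{\varepsilon,L,\delta}\,\varrho .
$$
Choosing first $\varepsilon$ and then $L$, in dependence on $\delta$, proves (5.1). $\square$

We next transfer this estimate to $\Omega$ and combine it with monotonicity. The step sizes need not tend to zero in the following lemma.

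**Lemma 5.2.** *Let $U_k\rightharpoonup u$ in $L^p(0,T;V)$ and $S(DU_k)\rightharpoonup\bar S$ in $L^{p'}(Q)$. Suppose that there are step functions $Z_k,G_k,\Gamma_k$ on grids $\mathbb I_k$, with $Z_k$ taking values in $V$, such that*
$$
(\partial_{\mathbb I_k}Z_k,\varphi)+(G_k+\Gamma_k,\nabla\varphi)=0\qquad(\varphi\in\mathcal V).
$$
*Suppose further that*

1. *$z_k^0\to0$ in $H$, $Z_k\to0$ in $L^p(Q)$, and $Z_k-(U_k-u)\to0$ in $L^p(0,T;V)$;*
2. *$G_k-(S(DU_k)-\bar S)\to0$ in $L^{p'}(Q)$, and $\Gamma_k\to0$ in $L^{p'}(0,T;L^q(\Omega))$.*

*Then $\bar S=S(Du)$. If $S$ is strictly monotone, then also $DU_k\to Du$ in $L^r(Q)$ for all $1\le r<p$.*

*Proof. Step 1: localisation.* Place $\overline\Omega$ in the interior of a cube, regard the cube as the torus $\mathbb T$, and extend all functions by zero. Fix $\chi\in C_c^\infty(\Omega)$. For a smooth field $\varphi$ on $\mathbb T$ put
$$
(\Psi\varphi)_{ij}:=\Delta^{-1}(\partial_j\varphi_i-\partial_i\varphi_j).
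$$
This matrix is antisymmetric, $\operatorname{div}\Psi\varphi=P\varphi$, and $\Psi=\Psi P$. Hence
$$
\mathcal R\varphi:=\operatorname{div}(\chi\Psi\varphi)=\chi P\varphi+\mathcal K\varphi,\qquad \mathcal K\varphi:=(\Psi\varphi)\nabla\chi,
$$
belongs to $\mathcal V$. The operator $\mathcal K$ and its adjoint map $L^r$ boundedly into $W^{1,r}$ for all $1<r<\infty$.

Let $\tilde Z_k:=\mathcal R^*Z_k=P(\chi Z_k)+\mathcal K^*Z_k$, with starting value $\mathcal R^*z_k^0$. Then $P\tilde Z_k=\tilde Z_k$. Since $\operatorname{div}Z_k=0$,
$$
\nabla\tilde Z_k-\chi\nabla Z_k=Z_k\otimes\nabla\chi-\nabla^2\Delta^{-1}(Z_k\cdot\nabla\chi)+\nabla\mathcal K^*Z_k .
$$
By the first hypothesis,
$$
\tilde Z_k\to0\quad\text{and}\quad\nabla\tilde Z_k-\chi\nabla Z_k\to0\qquad\text{in }L^p((0,T)\times\mathbb T). \tag{5.10}
$$

For $\varphi=P\varphi$ we have $\nabla\mathcal R\varphi=\chi\nabla\varphi+\mathcal C\nabla\varphi$, where
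$$
\mathcal C\Theta:=\psi\otimes\nabla\chi+\nabla\mathcal K\psi,\qquad \psi:=\Delta^{-1}\operatorname{div}\Theta .
$$
The operator $\mathcal C$ maps $W^{-1,r}$ into $L^r$ for all $1<r<\infty$, so $\mathcal C^*$ maps $L^r$ into $W^{1,r}$. Testing the equation for $Z_k$ with $\mathcal R\varphi$ yields
$$
\partial_{\mathbb I_k}\tilde Z_k=P\operatorname{div}\big((\chi+\mathcal C^*)G_k+(\chi+\mathcal C^*)\Gamma_k\big).
$$

We apply Theorem 5.1 to this equation. The first integral on the right of (5.1) is bounded, and the last bracket tends to zero. We may therefore let $\delta=\delta_k\to0$ so slowly that the whole right-hand side tends to zero. This gives sets $E_k$ with slices of measure at most $\delta_k$ and
$$
\limsup_k\iint_{E_k^c}(\chi G_k+\mathcal C^*G_k):\nabla\tilde Z_k\le0 .
$$

The term containing $\mathcal C^*G_k$ tends to zero. Over all of $(0,T)\times\mathbb T$, this follows by integration by parts from (5.10), because $\mathcal C^*G_k$ is bounded in $L^{p'}(0,T;W^{1,p'})$. Over $E_k$, choose $r>p'$ with $W^{1,p'}\subset L^r$. Hölder's inequality on each slice then bounds the integral by $C\delta_k^{1/p'-1/r}$.

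Using (5.10), the hypotheses and the symmetry of the stresses, we arrive at
$$
\limsup_k\iint_{Q\setminus E_k}\chi^2\big(S(DU_k)-\bar S\big):(DU_k-Du)\le0,\qquad |E_k|\to0. \tag{5.11}
$$

*Step 2: monotonicity.* Since $|E_k|\to0$, multiplication by the indicator function of $Q\setminus E_k$ does not change weak limits in $L^p(Q)$ or $L^{p'}(Q)$. Thus (5.11) means
$$
\limsup_k\iint_{Q\setminus E_k}\chi^2S(DU_k):DU_k\le\iint_Q\chi^2\bar S:Du .
$$
For every symmetric $\eta\in L^p(Q)^{d\times d}$ it follows that
$$
0\le\limsup_k\iint_{Q\setminus E_k}\chi^2\big(S(DU_k)-S(\eta)\big):(DU_k-\eta)\le\iint_Q\chi^2\big(\bar S-S(\eta)\big):(Du-\eta). \tag{5.12}
$$
Take $\eta=Du\pm\varepsilon\zeta$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives $\chi^2(\bar S-S(Du))=0$. As $\chi$ was arbitrary, $\bar S=S(Du)$.

With $\eta=Du$, (5.12) shows that $(S(DU_k)-S(Du)):(DU_k-Du)\to0$ in measure. Suppose that $S$ is strictly monotone. For fixed $\eta$, the function $\zeta\mapsto(S(\zeta)-S(\eta)):(\zeta-\eta)$ is non-decreasing along rays from $\eta$, and it has a positive minimum on every sphere around $\eta$. Hence every subsequence of $DU_k$ has a further subsequence that converges to $Du$ almost everywhere. The bound in $L^p(Q)$ and Vitali's theorem complete the proof. $\square$

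## 6. Existence and convergence

**Theorem 6.1.** *Let $p>2d/(d+2)$, and let Assumptions S and R hold. For every grid, every $u^0\in H$ and every $L^{p'}$-valued step function $F_{\mathbb I}$, problem (3.3)–(3.4) has a solution.*

*Proof.* It suffices to treat one step, so let $N=1$. Let $j_\varepsilon$ be an even mollifier. For $v\in V$, extended by zero, put
$$
B_\varepsilon(v):=j_\varepsilon*\big((j_\varepsilon*v)\otimes(j_\varepsilon*v)\big).
$$
The field $j_\varepsilon*v$ is smooth, solenoidal and compactly supported in $\mathbb R^d$. Hence $(B_\varepsilon(v),\nabla v)=0$. The map $B_\varepsilon$ is continuous from $L^2$ to $L^\infty$, so it induces a strongly continuous operator from $V$ to $V^*$.

Replace $U\otimes U$ in (3.3) by $B_\varepsilon(U)$ and multiply the $i$th stage equation by $\beta_i$. Recall that $\partial_{\mathbb I}U=\tau_1^{-1}\mathsf A^{-1}(U-\mathbf 1u^0)$. By Assumptions S and R, the resulting operator on $V^s$ is the sum of a monotone hemicontinuous operator and a strongly continuous one. It is bounded, and it is coercive uniformly in $\varepsilon$. Brézis' theorem states that bounded, coercive, pseudomonotone operators are surjective [22, Theorem 27.A]. It gives solutions $U_\varepsilon$ that are bounded in $V^s$ and satisfy (3.4) with equality.

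Along a sequence $\varepsilon\to0$, we have $U_\varepsilon\to U$ weakly in $V^s$ and strongly in $L^{2q}$ and $L^p$. We may also assume $S(DU_\varepsilon)\rightharpoonup\bar S$ in $L^{p'}$. Then $B_\varepsilon(U_\varepsilon)\to U\otimes U$ in $L^q$, and $\partial_{\mathbb I}U_\varepsilon\to\partial_{\mathbb I}U$ in $H^s$. So $U$ satisfies (3.3) with $\bar S$ in place of $S(DU)$.

Apply Lemma 5.2 on this fixed grid, with starting value zero and
$$
Z_\varepsilon=U_\varepsilon-U,\qquad G_\varepsilon=S(DU_\varepsilon)-\bar S,\qquad \Gamma_\varepsilon=U\otimes U-B_\varepsilon(U_\varepsilon).
$$
It gives $\bar S=S(DU)$. Finally, monotonicity yields, at each stage,
$$
(S(DU_\varepsilon),DU_\varepsilon)\ge(S(DU_\varepsilon),DU)+(S(DU),DU_\varepsilon-DU)\to(S(DU),DU).
$$
This proves (3.4). $\square$

We come to the main result.

**Theorem 6.2.** *Let $\Omega\subset\mathbb R^d$ be bounded and open, let $p>2d/(d+2)$, and let Assumptions S and R hold. Let $\mathbb I_k$ be any grids with $\tau_{\max}(\mathbb I_k)\to0$. Let $U_k$ be any solutions of (3.3)–(3.4) whose data satisfy $u_k^0\to u_0$ in $H$ and $F_k\to F$ in $L^{p'}(Q)$. Denote by $v_k$ the piecewise linear interpolant of the nodal values.*

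*Then there is a weak solution $u$ of (1.1) such that, along a subsequence,*

1. *$U_k\to u$ weakly in $L^p(0,T;V)$, weakly\* in $L^\infty(0,T;H)$, and strongly in $L^r(0,T;H)$ for all $1\le r<\infty$;*
2. *$v_k(t)\rightharpoonup u(t)$ in $H$, uniformly in $t\in[0,T]$;*
3. *$S(DU_k)\rightharpoonup S(Du)$ in $L^{p'}(Q)$.*

*If $S$ is strictly monotone, then also $DU_k\to Du$ in $L^r(Q)$ for all $1\le r<p$.*

*Proof. Step 1: compactness.* On each $I_n$, the derivative $v_k'$ is the mean of $\partial_{\mathbb I_k}U_k$. By Lemma 3.1, the functions $v_k$ are therefore uniformly bounded in $H$ and equicontinuous in $V_1^*$. By the Arzelà–Ascoli theorem, a subsequence converges in $C([0,T];V_1^*)$ to some $u$. The bound in $H$ shows that $u$ is weakly continuous in $H$ and that assertion 2 holds.

For $t\in I_n$, relation (3.1) gives
$$
\|U_k(t)-v_k(t)\|_{V_1^*}\le C\int_{I_n}\|\partial_{\mathbb I_k}U_k\|_{V_1^*}\le C\tau_{\max}(\mathbb I_k)^{1/p}.
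$$
Hence $U_k\to u$ uniformly in $V_1^*$, and the weak limits in assertion 1 follow from Lemma 3.1. Ehrling's inequality $\|v\|_2\le\varepsilon\|\nabla v\|_p+C_\varepsilon\|v\|_{V_1^*}$ gives $U_k\to u$ in $L^p(0,T;H)$. Lemma 2.1 now yields the rest of assertion 1, together with
$$
U_k\to u\ \text{ in }L^p(Q),\qquad U_k\otimes U_k\to u\otimes u\ \text{ in }L^{p'}(0,T;L^q). \tag{6.1}
$$
Passing to a further subsequence, we have $S(DU_k)\rightharpoonup\bar S$ in $L^{p'}(Q)$.

*Step 2: the limit equation.* Fix $t\in[0,T]$, and let $t^{(k)}$ be the first point of $\mathbb I_k$ that is not smaller than $t$. Then $v_k(t^{(k)})\rightharpoonup u(t)$ in $H$. Integrating (3.3) over $(0,t^{(k)})$ and passing to the limit gives
$$
(u(t),\varphi)+\int_0^t(\Phi,\nabla\varphi)=(u_0,\varphi)\quad(\varphi\in\mathcal V),\qquad \Phi:=\bar S-u\otimes u-F. \tag{6.2}
$$
In (3.5) we use
$$
S(DU_k):DU_k\ge S(DU_k):Du+S(Du):(DU_k-Du)
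$$
and the weak lower semicontinuity of the norm. This yields
$$
\tfrac12\|u(t)\|_2^2+\int_0^t(\bar S-F,\nabla u)\le\tfrac12\|u_0\|_2^2. \tag{6.3}
$$
In particular, $\limsup_{t\to0}\|u(t)\|_2\le\|u_0\|_2$. By weak continuity, $u(t)\to u_0$ strongly in $H$ as $t\to0$.

*Step 3: discrete comparison functions.* For $0<\varepsilon<1/2$ and a Bochner integrable function $g$ on $(0,T)$, put
$$
g_\varepsilon(t):=\frac1T\int_0^Tg\big((1-\varepsilon)t+\varepsilon\sigma\big)\,d\sigma .
$$
If $g\in L^r(0,T;X)$ with $r<\infty$, then $g_\varepsilon\in C([0,T];X)$, and $g_\varepsilon\to g$ in $L^r(0,T;X)$ as $\varepsilon\to0$. Thus $u_\varepsilon\in C([0,T];V)$. By Step 2, $u_\varepsilon(0)\to u_0$ in $H$. From (6.2),
$$
\frac d{dt}(u_\varepsilon,\varphi)+(1-\varepsilon)(\Phi_\varepsilon,\nabla\varphi)=0\qquad(\varphi\in\mathcal V).
$$

On $\mathbb I_k$, define a step function with starting value $u_\varepsilon(0)$ by
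$$
W_{k,\varepsilon}^{n,i}:=u_\varepsilon(t_{n-1})+\Big(\sum_ja_{ij}\Big)\big(u_\varepsilon(t_n)-u_\varepsilon(t_{n-1})\big).
$$
By (3.1) and $\sum_jb_j=1$, its nodal values are $u_\varepsilon(t_n)$, and its discrete derivative on $I_n$ is $(u_\varepsilon(t_n)-u_\varepsilon(t_{n-1}))/\tau_n$. Let $\mathcal E_{k,\varepsilon}g$ be the function that equals the mean of $(1-\varepsilon)g_\varepsilon$ on each $I_n$. Then
$$
(\partial_{\mathbb I_k}W_{k,\varepsilon},\varphi)+(\mathcal E_{k,\varepsilon}\Phi,\nabla\varphi)=0\qquad(\varphi\in\mathcal V). \tag{6.4}
$$

Fix $\varepsilon$ and let $k\to\infty$. By uniform continuity, $W_{k,\varepsilon}\to u_\varepsilon$ uniformly in $V$, and $\mathcal E_{k,\varepsilon}g\to(1-\varepsilon)g_\varepsilon$ uniformly. We may therefore choose $\varepsilon_k\to0$ so slowly that $W_k:=W_{k,\varepsilon_k}$ and $\mathcal E_k:=\mathcal E_{k,\varepsilon_k}$ satisfy
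$$
\begin{aligned}
W_k&\to u&&\text{in }L^p(0,T;V),\\
\mathcal E_k(\bar S-F)&\to\bar S-F&&\text{in }L^{p'}(Q),\\
\mathcal E_k(u\otimes u)&\to u\otimes u&&\text{in }L^{p'}(0,T;L^q).
\end{aligned} \tag{6.5}
$$

*Step 4: identification.* Subtract (6.4) from (3.3). This gives the equation of Lemma 5.2 with
$$
Z_k=U_k-W_k,\qquad G_k=S(DU_k)-F_k-\mathcal E_k(\bar S-F),\qquad \Gamma_k=\mathcal E_k(u\otimes u)-U_k\otimes U_k .
$$
The starting values $u_k^0-u_{\varepsilon_k}(0)$ tend to zero in $H$. The remaining hypotheses of the lemma follow from (6.1), (6.5) and $F_k\to F$. Hence $\bar S=S(Du)$, so (6.2) and (6.3) are (2.1) and (2.2). The lemma also gives the assertion for strictly monotone $S$. $\square$

**Remark 6.3.** Theorems 6.1 and 6.2 contain a proof of the existence theorem of [6], for stresses satisfying Assumption S, that uses no Lipschitz truncation. If the weak solution is unique, the whole sequence converges. We claim neither a rate nor strong convergence of the nodal values in $H$. For the Crank–Nicolson scheme, the strongly convergent approximation is the sequence of averages $(u^n+u^{n-1})/2$.

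## 7. Fourier–Galerkin method

The constant in Theorem 5.1 does not depend on $\Pi$. This allows a simultaneous limit in space and time in the periodic case.

In this section $\Omega$ is replaced by $\mathbb T$, and $\mathcal V$ by the mean-free solenoidal trigonometric polynomials. The spaces $H$, $V$, $V_1$ and the notion of weak solution are changed accordingly. The fully discrete scheme asks for a step function $U$ with values in $\Pi_KH$ such that
$$
\partial_{\mathbb I}U=\Pi_K\operatorname{div}\big(S(DU)-U\otimes U-F_{\mathbb I}\big),\qquad u^0=\Pi_Ku_0. \tag{7.1}
$$

**Theorem 7.1.** *Let $p>2d/(d+2)$, let Assumptions S and R hold, and let $u_0\in H$. Then (7.1) has a solution for every grid and every $K$. If $\tau_{\max}(\mathbb I_k)\to0$, $K_k\to\infty$ and $F_k\to F$ in $L^{p'}((0,T)\times\mathbb T)$, then every corresponding sequence of solutions satisfies the conclusions of Theorem 6.2. No relation between $K_k$ and $\mathbb I_k$ is required.*

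*Proof.* The discrete solution is an admissible test function, and $(U\otimes U,\nabla U)=0$. So (3.4) holds with equality. Existence follows from Brouwer's theorem and the coercivity used in the proof of Theorem 6.1. Lemma 3.1 remains valid; for its last assertion one uses $\|\nabla\Pi_K\varphi\|_{q'}\le C\|\nabla\varphi\|_{q'}$.

Steps 1 and 2 of the proof of Theorem 6.2 are unchanged, since every $\varphi\in\mathcal V$ lies in $\Pi_{K_k}H$ for large $k$.

In Step 3, replace $W_{k,\varepsilon}$ and its starting value by their images under $\Pi_{K_k}$. These projections are uniformly bounded on $V$ and converge strongly to the identity, and $u_\varepsilon$ has compact range in $V$. Hence $\Pi_{K_k}W_{k,\varepsilon}\to u_\varepsilon$ uniformly in $V$, and (6.5) can again be arranged.

The functions of Step 4 now satisfy
$$
\partial_{\mathbb I_k}Z_k=\Pi_{K_k}\operatorname{div}(G_k+\Gamma_k),\qquad Z_k=\Pi_{K_k}Z_k,\qquad z_k^0=\Pi_{K_k}\big(u_0-u_{\varepsilon_k}(0)\big)\to0 .
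$$
Theorem 5.1 applies directly with $\Pi=\Pi_{K_k}$ and gives (5.11) with $\chi=1$. Step 2 of the proof of Lemma 5.2 completes the argument. $\square$
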